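# The Approximation Order of the Easy Path Wavelet Transform on Randomly Scattered Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Easy Path Wavelet Transform* (EPWT) applies a fixed univariate wavelet filter to data that are reordered at every level. We determine its approximation order for piecewise Hölder smooth functions of order $\alpha>1$, sampled at $n=2^J$ independent uniform points of the unit cube in dimension $d\ge2$. The filter is any finite orthonormal filter with more than two nonzero coefficients. The paths may depend on the points, on the regions of smoothness and on the number $N$ of terms, but not on the function values. We prove that the expected mean square error at the sample points is $\mathcal O(N^{-2\beta/d+\varepsilon})$, uniformly in $n$, where
$$\beta=\min\{2\alpha/(\alpha+1),\,4/3\},$$
and that no larger $\beta$ is possible. The gain over order one requires long steps: paths through neighboring points cannot achieve it, even if they depend on the function.

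**Key words.** wavelet transform along pathways, scattered data, $N$-term approximation, saturation, Poisson process

**AMS Subject classifications.** 41A25, 42C40, 60D05, 65T60

## 1 Introduction

Many constructions give sparse representations of piecewise smooth functions, among them curvelets [3] and bandelets [7]. Irregularly placed samples cause an additional difficulty, since a standard wavelet filter no longer annihilates even linear functions. The usual remedy is to recompute the filter from the positions of the points, as in the lifting scheme [20] or for samplets [5].

The *Easy Path Wavelet Transform* of Plonka [13] keeps the filter fixed and chooses only the order of the data at each level. This makes it attractive for scattered points. Heinen and Plonka [6] use wavelets along paths to denoise scattered data, and Ram, Elad and Cohen [16] use a closely related transform on graphs and point clouds. Budinich [2] derives the paths from a segmentation alone, so that they need not be stored.

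For Hölder exponents $\alpha\le1$, Plonka, Tenorth and Iske [15] proved that the bivariate EPWT with the Haar filter attains the optimal squared error $N^{-\alpha}$. Longer filters perform better in experiments. To explain this, Plonka, Iske and Tenorth [14] derived the same rate for $\alpha>1$ and quasi-uniform points. Their result is conditional. It concerns a modified transform, which resamples an interpolant along smooth curves, and it needs restrictive conditions on these curves. It leaves open how much smoothness can be exploited by reordering scattered samples themselves. As far as we know, no order above one has been proved in that situation.

In this paper we answer the question for $n$ independent uniform points in $[0,1)^d$, $d\ge2$. Let $\mathcal E_N$ be the smallest worst-case mean square $N$-term error that can be achieved by paths depending on the points, the regions and $N$. For $\alpha>1$ and every finite orthonormal filter with more than two nonzero coefficients, we show that
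$$\mathbb E\,\mathcal E_N\le C_\varepsilon\,N^{-2\beta/d+\varepsilon},\qquad \beta=\min\Big\{\frac{2\alpha}{\alpha+1},\frac43\Big\},\tag{1.1}$$
with $C_\varepsilon$ independent of $n$. Conversely, with high probability, even a small fixed fraction of all coefficients leaves an error of at least $n^{-2\beta/d-\varepsilon}$. Hence $\beta$ is the exact order.

We have $1<\beta<\alpha$, whereas the Haar filter has order one. For piecewise $C^2$ functions in the plane, longer filters thus improve the squared error from $N^{-1}$ to essentially $N^{-4/3}$, but not to $N^{-2}$. Only one vanishing moment is used, and further vanishing moments do not raise the order. The lower bound also holds for randomly perturbed grids, which are quasi-uniform. We further show that the diameter condition of [14], which asks for steps of the size of the point spacing, rules out every order above one on random points.

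To prove (1.1), we construct a point sequence whose coordinates have vanishing wavelet coefficients. We then show that, once its order is forgotten, it nearly coincides with a random sample. Comparing a random instance with one that contains a planted solution is a known technique, see e.g. [1]. Our comparison uses Lindeberg's replacement method [9] and a blowing-up argument in the spirit of [10]. The exhaustion of the sample in rounds resembles Rödl's method [17].

Section 2 introduces the function model, the transform and some known tools. Section 3 studies the wavelet coefficients of a single level. Section 4 contains the $N$-term estimates.

## 2 The EPWT for Scattered Data

### 2.1 The Function Model

Let $d\ge2$, and let $\Omega=[0,1)^d$ be partitioned into Borel sets $\Omega_1,\dots,\Omega_K$. The union $\Gamma$ of their boundaries contains $\partial\Omega$. We assume that
$$\operatorname{vol}\{x:\operatorname{dist}(x,\Gamma)\le r\}\le C_\Gamma\, r\qquad\text{for }0<r\le1.\tag{2.1}$$
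This holds for Lipschitz regions.

Let $C^\alpha(\mathbb R^d)$ consist of the functions with bounded derivatives up to order $k=\lceil\alpha\rceil-1$ whose derivatives of order $k$ are Hölder continuous with exponent $\alpha-k$. The class $\mathcal F^\alpha$ contains all $F$ that agree on each $\Omega_i$ with some function in the unit ball of $C^\alpha(\mathbb R^d)$.

The sample points $X_0,\dots,X_{n-1}$, $n=2^J$, are independent and uniformly distributed in $\Omega$. Positive constants $c,C$ may depend on $d,\alpha,K,C_\Gamma$, the filter and the small parameters $\varepsilon,\eta$ below, but never on $J$ or $N$.

### 2.2 The EPWT Algorithm

Let $h_0,\dots,h_{L-1}$ be a real filter with more than two nonzero coefficients, satisfying
$$h_0h_{L-1}\neq0,\qquad \sum_kh_k=\sqrt2,\qquad\sum_kh_kh_{k+2l}=\delta_{l,0}.$$
Then $L=2s$ with $s\ge2$. Put $g_k=(-1)^kh_{L-1-k}$ and $a_k=\sqrt2\,h_k$. We have $\sum_kg_k=0$ and $\sum_ta_{2t}=\sum_ta_{2t+1}=1$.

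The transform starts from $c^J(i)=n^{-1/2}F(X_i)$. For $j=J,\dots,1$ it uses a *path vector* $p^j$, that is, a permutation of $\mathbb Z/2^j\mathbb Z$, and computes
$$c^{j-1}(l)=\sum_kh_k\,c^j(p^j(2l+k)),\qquad w^{j-1}(l)=\sum_kg_k\,c^j(p^j(2l+k))$$
for $0\le l<2^{j-1}$. The map $c^J\mapsto(w^{J-1},\dots,w^0,c^0)$ is orthogonal. Let $F_N$ be the reconstruction from the $N$ coefficients of largest modulus. For a path system $p=(p^J,\dots,p^1)$, we set
$$\sigma_N(F,p)=\frac1n\sum_i|F(X_i)-F_N(X_i)|^2,\qquad \mathcal E_N=\min_p\,\sup_{F\in\mathcal F^\alpha}\sigma_N(F,p).$$

In estimating $\mathcal E_N$ we may assume $h_1\ne0$. Indeed, shifting the subsequence $(h_{2t+1})_t$ so that it starts at $t=0$ gives another orthonormal filter. The two transforms differ only by cyclic shifts of the odd-numbered path entries and of the wavelet coefficients. Since $a_0a_{L-2}+a_1a_{L-1}=0$, we then have
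$$a_0a_1a_{L-2}a_{L-1}\ne0,\qquad (a_0,a_1)\perp(a_{L-2},a_{L-1}).\tag{2.2}$$

A *chain* is a sequence $x_0,x_1,\dots$ of distinct points, of even length at least $L$. Its *windows* are the tuples $(x_{2l},\dots,x_{2l+L-1})$ contained in it. The *center* and the *defect* of a window are, respectively,
$$\frac12\sum_ka_kx_{2l+k}\qquad\text{and}\qquad\Big|\sum_kg_kx_{2l+k}\Big|.$$

### 2.3 Auxiliary Results

We use the following four known facts.

**(T1) Space-filling order.** Every finite subset of a cube of side $r$ can be ordered so that $\sum_k|y_{i_{k+1}}-y_{i_k}|^d\le Cr^d$ for all $i_1<i_2<\cdots$. One orders the points along a space-filling curve with Hölder exponent $1/d$, cf. [12].

**(T2) Minimax matching.** For every $A>0$, with probability at least $1-C_A\nu^{-A}$, the empirical measure of $\nu$ independent uniform points in $\Omega$ can be transported to Lebesgue measure with displacements of at most $\nu^{-1/d}\log\nu$. Sharper bounds are due to [8, 18]; for the probability estimate see [4, Theorem 1.1].

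**(T3) Concentration.** Let $M\ge1$. Consider a Poisson process of total mean at most $M$, together with a fixed number of further points. Suppose these points are determined by at most $M$ further independent variables, each of which affects at most $L$ of them. If a function $\Phi$ of the configuration changes by at most one when a point is added or removed, then
$$\mathbb P(|\Phi-\mathbb E\Phi|\ge t)\le C e^{-ct^2/(M+t)},\qquad\operatorname{Var}\Phi\le CM.$$
To see this, condition on the number of Poisson points and apply the bounded differences inequality [11]. The conditional mean is a 1-Lipschitz function of that number, to which the Poisson tail bound applies.

**(T4) Strassen's theorem** [19]. Let $\mathbb P_1,\mathbb P_2$ be probability measures on a complete separable metric space. Suppose that $\mathbb P_1(S)\le\mathbb P_2(\operatorname{dist}(\cdot,S)\le r)+\zeta$ for all closed sets $S$. Then there is a coupling in which the distance exceeds $r$ with probability at most $\zeta$.

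We also use freely that Poisson processes can be split and superposed, and that couplings can be composed by means of conditional distributions.

## 3 Decay of Wavelet Coefficients along Paths through Random Points

We first explain where the exponent comes from. Let $1<\alpha\le2$. By Taylor's formula, a window of diameter $r$ and defect $\tau$ gives a filter output of size $\mathcal O(\tau+r^\alpha)$, so we aim at $\tau=r^\alpha$. Each new window adds two points to the path. The first may lie anywhere within distance $r$. The second is then determined up to an error $\tau$. A suitable pair can be expected if $n^2r^d\tau^d\ge1$, that is, if $\tau\ge n^{-\beta/d}$.

Subsection 3.1 shows that no path does better. Subsections 3.2 and 3.3 show that almost all points can be arranged in this way. The resulting centers will again approximate a Poisson process, so that the construction can be repeated at the next level.

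### 3.1 Restrictions at the Highest Level

In this subsection we only assume that $(X_0,\dots,X_{n-1})$ has a joint density on $\Omega^n$ bounded by $e^{An}$, for a fixed $A$. We regard the points, ordered by $p^J$, as a chain.

**Lemma 3.1** *Let $\varepsilon>0$, and let $G\subset\Omega^L$ be measurable. Suppose that, for every choice of the first $L-2$ points, the pairs completing them to an element of $G$ form a set of volume at most $n^{-2-\varepsilon}$. Put $\theta=\varepsilon/(16+8\varepsilon)$. For large $n$, with probability at least $1-e^{-n}$, every path vector has at least $\theta n$ windows outside $G$.*

**Proof.** A path violating the assertion has at least $(1/2-2\theta)n$ windows in $G$. Fix the path and a set of this many windows. Integrating over the points, starting from the end of the path, bounds the probability that they all lie in $G$ by
$$e^{An}n^{-(2+\varepsilon)(1/2-2\theta)n}=e^{An}n^{-(1+\varepsilon/4)n}.$$
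There are at most $n!\,2^n$ choices of the path and the set. □

**Proposition 3.2** *Let $\alpha>1$ and $\varepsilon>0$. There is a $\theta>0$ such that the following statements hold for large $n$, with probability at least $1-2e^{-n}$.*

*(a) Assume (2.2). For every $p^J$ there is an $F\in\mathcal F^\alpha$ such that $|w^{J-1}(l)|\ge n^{-1/2-\beta/d-\varepsilon}$ for at least $2\theta n$ indices $l$.*

*(b) Let $F$ be the first coordinate function. For every $p^J$ in which all but $\theta n$ steps have length at most $n^{-1/d+\varepsilon/(4d)}$, we have $|w^{J-1}(l)|\ge n^{-1/2-1/d-\varepsilon}$ for at least $2\theta n$ indices $l$.*

**Proof.** (a) By (2.2), $g_0g_1g_{L-2}g_{L-1}<0$, so the two coefficients at one end of the filter have the same sign. Lemma 3.1 also applies to windows read backwards. We may therefore assume that $g=g_{L-2}$ and $g'=g_{L-1}$ have the same sign, and, after a sign change, that they are positive. Let $x,y$ denote the last two points of a window, and put $\tau=n^{-\beta/d-\varepsilon/2}$.

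*The case $\alpha\ge2$.* Let $G$ consist of the windows with $|\sum_kg_kF(x_k)|\le\tau$ whenever $F$ is a coordinate function or its square. Fix the first $L-2$ points. In each coordinate, $gx+g'y$ and $gx^2+g'y^2$ are then confined to intervals of length $2\tau$. The identity
$$gg'(x-y)^2=(g+g')(gx^2+g'y^2)-(gx+g'y)^2$$
confines $x-y$ to a set of length $C\sqrt\tau$. The admissible pairs thus have volume at most $C\tau^{3d/2}=C\tau^{2d/\beta}$, and Lemma 3.1 gives $cn$ windows outside $G$. One of the $2d$ test functions has filter output larger than $\tau$ on at least $cn/(2d)$ of them. A fixed multiple of this function belongs to $\mathcal F^\alpha$.

*The case $1<\alpha<2$.* Put $r=\tau^{1/\alpha}$. Let $\xi\in\mathbb R^d$ have independent coordinates, each the sum of two independent uniform variables on $[-1/r,1/r]$. Then
$$\mathbb E_\xi e^{i\xi\cdot v}=\kappa(v/r),\qquad\kappa(v)=\prod_{q=1}^d\Big(\frac{\sin v_q}{v_q}\Big)^2\ge0.$$
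Let $G$ consist of the windows with defect at most $\tau$ and $\mathbb E_\xi|\sum_kg_ke^{i\xi\cdot x_k}|\le g/4$.

Suppose that $(x,y)$ and $(x',y')$ complete the same $L-2$ points to elements of $G$. Subtract the two exponential sums, multiply by $e^{-i\xi\cdot x'}$ and take expectations. Since $\kappa\ge0$, we obtain
$$g-g\,\kappa\big((x-x')/r\big)-g'\kappa\big((y-x')/r\big)\le g/2.$$
Hence $x'$ lies within $Cr$ of $x$ or of $y$. Given $x'$, the defect condition determines $y'$ up to $C\tau$. The admissible pairs again have volume at most $Cr^d\tau^d=C\tau^{2d/\beta}$, so $cn$ windows lie outside $G$.

If half of these have defect larger than $\tau$, we take a multiple of a suitable coordinate function. Otherwise, for $cn/2$ windows, the bounded variable $|\sum_kg_ke^{i\xi\cdot x_k}|$ has mean larger than $g/4$. It then exceeds $g/8$ with probability bounded below. Consequently, some $\xi$ makes it exceed $g/8$ on a fixed fraction of these windows. Since $|\xi|\le C/r$, the functions $c\tau\cos(\xi\cdot x)$ and $c\tau\sin(\xi\cdot x)$ belong to $\mathcal F^\alpha$. One of them has the required coefficients.

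(b) Put $r=n^{-1/d+\varepsilon/(4d)}$ and $\tau=n^{-1/d-\varepsilon}$. Let $G$ consist of the windows whose last two steps have length at most $r$ and which satisfy $|\sum_kg_kF(x_k)|\le\tau$. Since $g_{L-1}\ne0$, the admissible pairs have volume at most $Cr^{2d-1}\tau\le Cn^{-2-\varepsilon/2}$. Lemma 3.1 gives $cn$ windows outside $G$. Long steps account for at most $\theta n$ of them, and we choose $\theta\le c/3$. □

### 3.2 Subdivided Sequences and Poisson Points

For the rest of Section 3 we assume (2.2). Let $1<\alpha\le2$ and $0<\eta<(\alpha-1)/4$. For a large integer $\Lambda$, put
$$D=\lceil\Lambda^{\alpha-1}\rceil,\qquad m=D^{d/2},\qquad R=m\Lambda^{2\eta},\qquad B=\Lambda^dR.\tag{3.1}$$
Then $\Lambda^{4\eta}\le m\le\Lambda^{d/2}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $\mathcal O(\Lambda^{-A})$ for every $A$.

We work at a scale enlarged by the factor $\Lambda$. The cubes of the grid $D^{-1}\mathbb Z^d$ are called *bins*. Each has volume $m^{-2}$.

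Let $U_0,U_1,U_2$ be independent and uniform in $[0,1)^d$. Let $u_l$, $l\in\mathbb Z$, be independent copies of $U_0/a_0+U_1/a_1+U_2$. Their common density is at most one. One subdivision step gives the *pairs*
$$x_{2l}=\sum_{t=0}^{s-1}a_{2t}u_{l-t},\qquad x_{2l+1}=\sum_{t=0}^{s-1}a_{2t+1}u_{l-t}.\tag{3.2}$$
By orthonormality, the window starting at $x_{2l}$ has center $u_l$ and defect zero.

Let $\rho_0,\rho_1,\rho_2$ be the densities of $x_0,x_1,u_0$. Each of these variables has an independent summand that is uniform on the unit cube. Therefore
$$\sum_{z\in\mathbb Z^d}\rho_i(\cdot-z)=1,\qquad i=0,1,2.\tag{3.3}$$
Fix a cube $Q$ with integer vertices that contains the three supports.

**Lemma 3.3** *Let $m\Lambda^\eta\le\mu\le m^2$, $P=\lfloor\mu/4\rfloor$ and $b=(\mu-2P)/\operatorname{vol}Q$. Let $V$ be a Poisson process of intensity $b$ on $Q$, independent of $(u_l)$. Then $V+\{x_2,\dots,x_{2P+1}\}$ can be coupled with a Poisson process of intensity $b\chi_Q+P\rho_0+P\rho_1$ so that, w.o.p., their vectors of bin counts have $\ell^1$-distance at most $m\Lambda^\eta$.*

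**Proof.** We identify points with their bins and configurations with their count vectors. Each count of $V$ has mean $\lambda=b/m^2$. Note that $P\le Cb$, $b\le m^2$ and $m/b\le C\Lambda^{-\eta}$. We first show that, for every 1-Lipschitz function $\Phi$, the expectations under the two laws differ by at most $Cm$.

*Step 1: Replacing one pair.* Let $H_t$ consist of $V$, the pairs (3.2) with $1\le l\le t$, and $P-t$ further pairs. The points of these further pairs are independent of each other and of everything else, with densities $\rho_0$ and $\rho_1$.

Fix an integer $k\ge s(1+2d/\eta)$, and let $k<t\le P$. To compare $H_t$ with $H_{t-1}$, condition on all $u_l$ with $l\le t-k$ and on the independent pairs with index larger than $t$. Besides $V$, a tuple of $k$ pairs remains random. We renumber these pairs as $1,\dots,k$, so that $u_1,\dots,u_k$ are free and the earlier $u_l$ are fixed. Call this tuple $S$ in $H_t$ and $S'$ in $H_{t-1}$. In $S'$, the last pair has been replaced by independent points.

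Let $\ell_S$ and $\ell_{S'}$ be the densities of the laws of $V+S$ and $V+S'$ relative to the law of $V$. Both have mean one. For every 1-Lipschitz function $\Psi$, the Cauchy–Schwarz inequality and (T3) give
$$|\mathbb E\Psi(V+S)-\mathbb E\Psi(V+S')|\le C\sqrt b\,\|\ell_S-\ell_{S'}\|_2.\tag{3.4}$$

For a deterministic tuple with $i_\omega$ points in bin $\omega$, the relative density is $\prod_\omega(V_\omega)_{i_\omega}\lambda^{-i_\omega}$, where $(v)_i$ is the falling factorial. Moreover,
$$\lambda^{-i-i'}\,\mathbb E\big[(V_\omega)_i(V_\omega)_{i'}\big]=\sum_q\binom iq\binom{i'}q\,q!\,\lambda^{-q}.$$
Thus the inner product of two such densities is a sum over all partial matchings between the two tuples that join points in equal bins. A matching with $q$ edges contributes $\lambda^{-q}$.

For a subset $I$ of the $2k$ positions, let $\pi_I$ and $\pi'_I$ be the joint probability mass functions of these positions in $S$ and $S'$. Averaging the matching formula and applying the Cauchy–Schwarz inequality to each matching, we find
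$$\|\ell_S-\ell_{S'}\|_2^2\le C\max_I\lambda^{-|I|}\,\|\pi_I-\pi'_I\|_{\ell^2}^2.\tag{3.5}$$

*Step 2: Estimating the marginals.* Given the earlier variables, either point of pair $l$ lies in a prescribed bin with probability at most $Cm^{-2}$, because its coefficient of $u_l$ is nonzero. A set of $q$ positions meets at least $q/2$ pairs. Since $\|\pi_I\|_{\ell^2}^2\le\max\pi_I$, it follows that
$$\lambda^{-q}\|\pi_I\|_{\ell^2}^2\le C(m/b)^q,\qquad q=|I|.\tag{3.6}$$
The same bound holds for $\pi'_I$.

If $I$ misses the last pair, then $\pi_I=\pi_I'$. Otherwise, list the pairs met by $I$, and take the longest final part of this list in which consecutive indices differ by less than $s$. Let $I_1$ consist of the positions of $I$ in these pairs, and put $I_0=I\setminus I_1$.

Suppose first that the first pair met by $I_1$ has index less than $s$. Then $|I|\ge k/s-1\ge2d/\eta$, and the right-hand side of (3.6) is at most $C\Lambda^{-2d}\le Cm^2/b^3$.

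Suppose now that this index is at least $s$. Then the points in $I_1$ depend only on free variables, and they are independent of the points in $I_0$. Hence
$$\pi_I-\pi'_I=\pi_{I_0}\otimes(\pi_{I_1}-\pi'_{I_1}).$$
By (3.6), the first factor contributes at most a constant. Put $q=|I_1|$. For $q=1$ the second factor vanishes. For $q\ge2$ we claim that
$$\max\pi_{I_1}+\max\pi'_{I_1}\le C(m^{-2})^{\lceil(q+1)/2\rceil}.\tag{3.7}$$

If $I_1$ contains only one point of some pair, it meets at least $(q+1)/2$ pairs, and the claim follows as before. Otherwise $I_1$ consists of $q/2$ complete pairs. By (2.2), the first of them, say pair $l$, is an invertible affine function of $(u_l,u_{l-s+1})$ when the other variables are fixed. It therefore contributes a factor $Cm^{-4}$, as does the independent last pair of $S'$. Every later pair contributes at most $Cm^{-2}$. This proves (3.7).

After multiplication by $\lambda^{-q}$, the bound (3.7) becomes $Cb^{-2}$ for $q=2$, and at most $Cm^{-1}(m/b)^q$ for $q\ge3$. Both are at most $Cm^2/b^3$.

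By (3.4) and (3.5), each replacement changes $\mathbb E\Phi$ by at most $Cm/b$. Replacing the last $k$ remaining pairs costs at most $4k$. Making the numbers of independent points Poisson distributed costs at most $2\sqrt P$. The total is at most $Cm$, as asserted.

*Step 3: The coupling.* Put $t=m\Lambda^\eta/3$. By (T3), under either law, a 1-Lipschitz function deviates from its mean by $t$ or more with probability at most $\zeta=Ce^{-c\Lambda^\eta}$.

Let a set of count vectors have probability larger than $\zeta$ under the first law, and let $\Phi$ be the distance to this set. Then the mean of $\Phi$ is at most $t$ under the first law, and hence at most $t+Cm$ under the second. Under the second law, $\Phi\le2t+Cm\le m\Lambda^\eta$ with probability at least $1-\zeta$. This verifies the hypothesis of (T4), which is trivial for sets of probability at most $\zeta$. □

### 3.3 Passing to the Next Level

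Lemma 3.3 leaves some points unmatched, so that some windows will be missing. Each missing center would destroy several windows at the next level. To prevent this loss from growing, we supply the missing centers from a small reserve of points. We now work on the torus $\mathbb T=\mathbb R^d/\Lambda\mathbb Z^d$, where centers and defects of windows of bounded diameter are computed in local coordinates.

**Lemma 3.4** *Let a set of targets in $\mathbb T$ be given, with at most $H=Cm\Lambda^\eta\log\Lambda$ targets in each unit cube. W.o.p., a Poisson process of intensity $R$ contains disjoint $L$-tuples, one for each target $y$, whose points lie within distance $C$ of $y$ and whose center lies within $1/D$ of $y$.*

**Proof.** Call a tuple $(x_0,\dots,x_{L-1})$ of distinct points admissible for $y$ if $|x_k-y|\le1$ for $k\ge1$ and its center lies within $1/D$ of $y$. Then also $|x_0-y|\le C$. Integration over $x_0$ shows that the expected number of admissible tuples is $cR^Lm^{-2}$.

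Consider two different admissible tuples with a common point. If they share at most three points, then by (2.2) the second has an unshared point with nonzero coefficient. Its center condition then contributes another factor $Cm^{-2}$. The expected number of intersecting pairs is therefore at most
$$C\big(R^{2L-1}m^{-4}+R^{2L-4}m^{-2}\big).$$

Select each admissible tuple independently with probability $\vartheta m^2R^{1-L}\le1$, and delete one tuple from every selected intersecting pair. On average at least $c\vartheta R-C\vartheta^2R$ tuples remain. Choosing $\vartheta$ small, we see that the maximal number of disjoint admissible tuples has mean at least $cR$. By (T3), it is w.o.p. at least $cR/2$ for all targets.

Now serve the targets one after another. Earlier choices use at most $CH$ points near the current target. Since $H=o(R)$, one of its disjoint admissible tuples is still free. □

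**Proposition 3.5** *Let $0\le\mu\le m^2$. There is a $\mu'\ge0$ with $\mu/2-R\le\mu'\le\mu/2$, and a coupling of Poisson processes $\Pi,\Pi'$ on $\mathbb T$ with intensities $\mu,\mu'$, such that w.o.p. the following holds. There are disjoint chains of points of $\Pi$, each of diameter at most $C$, and an injective assignment of windows of these chains to all points of $\Pi'$, such that*

*(a) the window assigned to $y$ has its center within $C/D$ of $y$;*

*(b) all but $B$ of the assigned windows have defect at most $C/D$.*

**Proof.** If $\mu\le2R$, take $\mu'=0$. Otherwise split $\Pi$ into a reserve of intensity $R$ and an independent main process of intensity $\mu_0=\mu-R$.

Suppose that we have the bin counts of a Poisson process of intensity $\mu_i\ge m\Lambda^\eta$. Define $P_i$ and $b_i$ as in Lemma 3.3. By (3.3), the process splits into independent processes with intensities
$$(b_i\chi_Q+P_i\rho_0+P_i\rho_1)(\cdot-z),\qquad z\in\mathbb Z^d/\Lambda\mathbb Z^d.$$
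Apply the coupling of Lemma 3.3 to these independently. For each $z$ we obtain a translated sequence $(u_l^{i,z})$, its $P_i$ pairs (3.2), and a background process. We call these pairs a *template*.

The backgrounds add up to a Poisson process of intensity $\mu_{i+1}=\mu_i-2P_i$, independent of all sequences generated so far. We repeat the construction with this process until the intensity falls below $m\Lambda^\eta$. This takes $\mathcal O(\log\Lambda)$ rounds, and all the variables $u^{i,z}_l$ are independent.

Take independent Poisson numbers $P'_{i,z}$ with means $P_i$, and put
$$\Pi'=\{u_l^{i,z}:1\le l\le P'_{i,z}\}.$$
By (3.3), this is a Poisson process of constant intensity $\mu'=\sum_iP_i\in[\mu/2-R,\mu/2]$.

W.o.p., each coupling changes the bin counts by at most $m\Lambda^\eta$, and only inside $z+Q$. Summing over the rounds, we can replace all but $Cm\Lambda^\eta\log\Lambda$ template points in each unit cube by distinct points of the main process in the same bins. Delete the pairs that contain an unreplaced point. The remaining runs of at least $s$ pairs are disjoint chains of bounded diameter. Their windows have defect at most $C/D$, and centers within $C/D$ of the corresponding points $u_l^{i,z}$.

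Each deleted pair destroys at most $s$ windows. Also, w.o.p., $|P'_{i,z}-P_i|\le m\Lambda^\eta$ for all $i,z$. Hence at most $Cm\Lambda^\eta\log\Lambda$ points of $\Pi'$ in each unit cube have no window yet. These points are independent of the reserve. Lemma 3.4 provides a window for each of them, which we use as a separate chain. For large $\Lambda$ there are at most $B$ such windows. □

## 4 $N$-term Approximation obtained from the EPWT

We can now prove the main result. Throughout this section, $d\ge2$, $\alpha>1$, the regions satisfy (2.1), the filter is as in Subsection 2.2, and $\beta$ is given by (1.1).

**Theorem 4.1** *Let the $n=2^J$ sample points be independent and uniform. For every $\varepsilon>0$ there is a constant $C$ such that*
$$\mathbb E\,\mathcal E_N\le C\,N^{-2\beta/d+\varepsilon}\qquad\text{for all }J,N\in\mathbb N.$$
*This bound is attained with a set of $N$ retained coefficients that does not depend on $F$.*

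**Proof.** We may assume (2.2), $\alpha\le2$, $N<n$, and that $N$ is large. Choose a small $\eta$, let
$$\Lambda=\big\lfloor N^{1/(d(\alpha+1)/2+3\eta)}\big\rfloor,$$
and use the notation (3.1). We shall construct, w.o.p., a path system and a set of at most $CB\log\Lambda\le N$ coefficients. For every $F\in\mathcal F^\alpha$, the sum of squares of the other coefficients will be at most
$$C\Lambda^{-2\alpha}\log^5\Lambda.\tag{4.1}$$
Since $\mathcal E_N\le1$ always, this proves the theorem for small $\eta$. The construction uses auxiliary randomness, but not the values of $F$.

Let $j_0$ be the largest integer with $j_0\le J$ and $2^{j_0}\le(\Lambda D)^d$. Put $\nu=2^{j_0}$. Then $j_0\le C\log\Lambda$ and $2B\le\nu\le\Lambda^dm^2$.

For $j\le j_0$, each entry of $c^j$ will either be *exceptional* or *carry* a point $y\in\Omega$. We define $e^j(l)=c^j(l)-2^{-j/2}F(y)$ if entry $l$ carries $y$, and $e^j(l)=0$ if it is exceptional.

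*Step 1: The highest levels.* If $j_0=J$, put $Y_l=X_l$ and let entry $l$ carry $Y_l$, with error zero.

Otherwise take new independent uniform points $Y_0,\dots,Y_{\nu-1}$. By (T2) and Birkhoff's theorem, w.o.p. the sample can be divided into classes of size $n/\nu$, one for each $Y_l$, lying within distance $\rho=C\Lambda^{-\alpha}\log\Lambda$ of $Y_l$. If $\operatorname{dist}(Y_l,\Gamma)>\rho$, we represent all points of its class by $Y_l$. Every other sample point represents itself. Replacing the values of $F$ by those at the representatives changes $c^J$ by at most $C\rho$ in $\ell^2$.

Let $p^J$ list first the classes of the first kind, each consecutively, and then the other points. In both parts, order the representatives by region and then by (T1). The resulting sequence $f$ of values at the representatives satisfies $\sum_k|f(i_{k+1})-f(i_k)|^d\le C$ for all $i_1<i_2<\cdots$. Use identity permutations at the following levels, until $c^{j_0}$ has been computed.

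A coefficient of $n^{-1/2}f$ at level $j\ge j_0$ is an inner product with a unit vector supported on at most $L2^{J-j}$ cyclically consecutive indices. Let $o_{j,l}$ be the oscillation of $f$ on these indices. Then both $w^j(l)$ and $c^j(l)-2^{-j/2}f(l2^{J-j})$ have modulus at most $C2^{-j/2}o_{j,l}$. Bounded overlap gives $\sum_lo_{j,l}^d\le C$, and therefore
$$2^{-j}\sum_lo_{j,l}^2\le C\,2^{-2j/d}.\tag{4.2}$$

Let entry $l$ of $c^{j_0}$ carry the representative at position $l2^{J-j_0}$. In both cases, $j_0=J$ and $j_0<J$, we obtain for the original data
$$\sum_{j\ge j_0}\|w^j\|_2^2+\|e^{j_0}\|_2^2\le C\Lambda^{-2\alpha}\log^2\Lambda.\tag{4.3}$$

*Step 2: A hierarchy of Poisson processes.* Let $\Pi_{j_0}$ be an initial segment of $(Y_l)$ whose length is an independent Poisson number with mean $\nu-B$. The sequence may be extended for this purpose, but w.o.p. the length lies between $\nu-2B$ and $\nu$.

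Identify $\Omega$ with $\mathbb T$ by scaling, and apply Proposition 3.5 repeatedly. This gives Poisson processes $\Pi_{j_0-1},\dots,\Pi_0$. By induction, $2^j-2B\le\mathbb E\,\#\Pi_j\le2^j$. As $\sqrt\nu\le\Lambda^{-d/2}B$, w.o.p. each $\#\Pi_j$ lies within $B$ of its mean.

A chain with $v$ windows has $2v+L-2$ points. Hence $\#\Pi_j-2\,\#\Pi_{j-1}\le CB$ implies that each of the following numbers is at most $CB$: the number of chains in $\Pi_j$, the number of unassigned windows, and the number of points of $\Pi_j$ outside the chains.

Choose $C_1$ so that every chain, together with the points assigned to its windows, has diameter at most $C_1/\Lambda$. Put $r_j=(j_0-j+1)C_1/\Lambda$ and
$$Z=\{x\in\Omega:\operatorname{dist}(x,\Gamma)\le r_0\}.$$
A point of $\Pi_j$ is called *regular* if its distance from $\Gamma$ exceeds $r_j$. By (2.1), w.o.p.,
$$2^j-\#(\Pi_j\setminus Z)\le C(B+2^jr_0).\tag{4.4}$$

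*Step 3: The paths at the further levels.* We maintain the following property. Every regular point of $\Pi_j$ is carried by a designated entry of $c^j$, and all other entries are exceptional or carry points of $Z$. At level $j_0$, this holds after declaring exceptional the at most $2B$ entries that carry points $Y_l\notin\Pi_{j_0}$.

The path $p^j$ consists of three parts.

1. First come all chains that consist of regular points. Each of them lies, together with its assigned points, in a ball contained in one region.
2. Next come the remaining entries that carry points of $Z$. They are arranged in *groups* according to their region and their cube of the grid $\Lambda^{-1}\mathbb Z^d$. Each group is ordered by (T1). By (2.1), there are at most $Cr_0\Lambda^d\le CB$ groups.
3. All other entries follow in any order.

A chain containing a nonregular point lies in $Z$. Hence the third part consists of the exceptional entries and at most $CB$ others.

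The low-pass output of an assigned window in the first part carries its point of $\Pi_{j-1}$. Since $r_{j-1}=r_j+C_1/\Lambda$, every regular point of $\Pi_{j-1}$ is obtained in this way. If $2^jr_0\ge B$, the output of a window inside a group carries the first point of that window. All other outputs are exceptional.

If $2^jr_0<B$, the groups contain at most $CB$ entries, by (4.4). In either case, the numbers $q_j$ of exceptional entries satisfy
$$q_{j-1}\le q_j/2+CB,$$
and so $q_j\le CB$ at all levels.

We retain $c^0$, the wavelet coefficients of the windows with exceptional output, and those of the windows excepted in Proposition 3.5(b). These are at most $CB\log\Lambda$ coefficients.

*Step 4: The error.* Consider a window $(x_k)$ of the first part that is assigned to $y$. Its center lies within $C/(\Lambda D)\le C\Lambda^{-\alpha}$ of $y$. Taylor expansion at $y$ gives
$$\Big|\frac12\sum_ka_kF(x_k)-F(y)\Big|\le C\Lambda^{-\alpha}.$$
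Unless its wavelet coefficient is retained, we have in the same way $|\sum_kg_kF(x_k)|\le C\Lambda^{-\alpha}$.

For a window $W$ inside a group, both quantities are at most $C\operatorname{diam}W$, and (T1) gives $\sum_W(\operatorname{diam}W)^d\le Cr_0$. We need these windows only when $2^jr_0\ge B$. Their number is then at most $C2^jr_0$ by (4.4), and $2^j\ge\Lambda^dD^{d/2}$. Hölder's inequality yields
$$2^{-j}\sum_W(\operatorname{diam}W)^2\le Cr_0\,2^{-2j/d}\le C\Lambda^{-2-\alpha}\log\Lambda\le C\Lambda^{-2\alpha}\log\Lambda.$$

The errors already present in $c^j$ pass through an orthogonal map. Writing $\tilde w^{j-1}$ for the part of $w^{j-1}$ that is not retained, we conclude that
$$\max\{\|e^{j-1}\|_2,\|\tilde w^{j-1}\|_2\}\le\|e^j\|_2+C\Lambda^{-\alpha}\log\Lambda.$$
By (4.3), these norms are at most $C\Lambda^{-\alpha}\log^2\Lambda$ at all levels. Summing the squares gives (4.1). □

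The next theorem shows that the exponent is sharp and that long steps are necessary.

**Theorem 4.2** *Let the sample points be independent and uniform or, more generally, have a joint density bounded by $e^{An}$ for a fixed $A$. For every $\varepsilon>0$ there is a $\theta>0$ such that, for large $n$ and with probability at least $1-2e^{-n}$, the following statements hold for all $N\le\theta n$.*

*(a) We have $\mathcal E_N\ge n^{-2\beta/d-\varepsilon}$.*

*(b) Let $F$ be the first coordinate function. Then $\sigma_N(F,p)\ge n^{-2/d-\varepsilon}$ for every path system $p$ in which all but $\theta n$ steps of $p^J$ have length at most $n^{-1/d+\theta}$.*

**Proof.** Apply Proposition 3.2 with $\varepsilon/3$, and decrease $\theta$ so that $\theta\le\varepsilon/(12d)$. At least $\theta n$ of the coefficients found there are discarded. By orthogonality, the two errors are at least $\theta n^{-2\beta/d-2\varepsilon/3}$ and $\theta n^{-2/d-2\varepsilon/3}$, respectively. □

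**Corollary 4.3** *For independent uniform points, $\beta$ is the supremum of all $\gamma$ such that $\mathbb E\,\mathcal E_N=\mathcal O(N^{-2\gamma/d})$ uniformly in $J$. Moreover, if $N=o(n)$ and $\log N/\log n\to1$, then*
$$\frac{\log\mathcal E_N}{\log n}\longrightarrow-\frac{2\beta}{d}\qquad\text{in probability.}$$

**Proof.** Combine Theorem 4.1, Markov's inequality and Theorem 4.2(a). □

**Remark 1.** For the Haar filter the order is one. The upper bound follows from (4.2), with every point representing itself. For the lower bound, note that for small $c$ the expected number of pairs of sample points at distance at most $cn^{-1/d}$ is at most $n/8$. With probability at least $1/2$, every path therefore has $n/4$ windows of larger diameter. One of the coordinate functions then gives $\mathcal E_N\ge cn^{-2/d}$ for $N\le n/(8d)$.

**Remark 2.** The lower bound does not come from gaps or clusters in the sample. Let $d$ divide $J$, split $\Omega$ into $n$ equal cubes, and choose one uniform point in the concentric cube of half the side length in each. After random labeling, the joint density is at most $(2^dn)^n/n!\le(2^de)^n$, so Theorem 4.2 applies. Thus, for $d=2$ and every $\alpha>1$, the rate $N^{-\alpha}$ fails on some quasi-uniform sets for all paths that do not depend on $F$. This is consistent with [14], where the data are resampled along the curves.

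**Remark 3.** The paths in Theorem 4.1 depend on $N$, and the proof gives no fast algorithm for finding them. Our two bounds match for $N=n^{1-o(1)}$, $N=o(n)$, which determines the order that holds uniformly in $n$. They do not determine $\mathcal E_N$ when $N$ is a smaller power of $n$. Finally, Theorem 4.2 does not cover paths that both depend on $F$ and take long steps. Such paths, for example those that sort the function values, themselves store information about $F$.
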